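# Adaptive Sensing of the Most Significant Coefficient: Measurement Bounds That Are Tight up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The K-AHS algorithm of Schütze, Barth and Martinetz finds the largest of $N$ signal coefficients with $2\log_2N$ measurements if the sorted magnitudes follow a steep enough exponential or power law. We determine how far this number can be reduced. The laws are read as upper envelopes with unknown scale, and we admit every randomized adaptive scheme with exact linear measurements and a fixed failure probability. For exponential decay with any fixed base $q>1$, the optimal number of measurements is $2\log^*N+O(1)$, whereas non-adaptive schemes need $\Omega(\log N)$. For power law decay with any fixed exponent $\alpha>1/2$, it is $\log\log N/\log\lambda+O(1)$, where $\lambda=(1+\sqrt{1+4\alpha})/2$. With $\alpha=1/p$, the same formula gives the complexity of adaptive 1-sparse $\ell_p/\ell_p$ recovery for $0<p\le2$ and any fixed approximation factor greater than one. For $p=2$, this closes the constant-factor gap between the algorithm of Indyk, Price and Woodruff and the lower bound of Price and Woodruff.

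## I. Introduction

Compressed Sensing acquires a signal from few linear measurements by exploiting the decay of its sorted transform coefficients. An adaptive scheme can profit from this decay repeatedly. Whenever it discards candidate positions, it also discards small coefficients that disturb later measurements. We ask how the law of decay determines the cost of locating the most significant coefficient.

Schütze et al. proposed K-AHS, which descends a binary tree of coefficient sums [1]. With $K=1$ it takes $2\log_2N$ measurements. They proved that it finds the largest coefficient under exponential decay with base $q\ge2$, and under power law decay with exponent $\alpha>\alpha^*\approx1.73$. For the power law, their guarantee concerns this coefficient only. The number of measurements is the same for both laws, and no lower bound is given. Malloy and Nowak had analyzed a similar bisection under measurement noise [2].

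Indyk et al. showed that $O(\log\log N)$ randomized adaptive measurements locate a coefficient that dominates the $\ell_2$ norm of all others [3]. Each of their steps reads a position from the ratio of two measurements, which leads to about $3.42\log_2\log_2N$ measurements. This routine underlies later work on sparse recovery [4] and uniform approximation [5].

Price and Woodruff proved that $\Omega(\log\log N)$ measurements are necessary for the same task [6], and Kamath and Price studied a limited number of rounds [7]. The bound of [6] leaves the leading constant open. Moreover, its hard signal is a spike in white Gaussian noise, which obeys neither decay law of [1].

### A. Contribution and Structure of this Article

Let $|a_{h_1}|\ge|a_{h_2}|\ge\dots$ be the sorted magnitudes, and let $R=|a_{h_1}|>0$ be unknown. We write $\log$ for $\log_2$, and $\log^*N$ for the number of applications of $\log$ that bring $N$ to at most 1. Put
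$$\lambda(\alpha)=\frac{1+\sqrt{1+4\alpha}}{2}.$$
For fixed model parameters and fixed failure probability, we prove that the optimal number of exact, randomized, adaptive measurements for finding $h_1$ is as follows.

| Assumption | Optimal number of measurements |
|---|---|
| $\lvert a_{h_n}\rvert\le Rq^{1-n}$, with $q>1$ | $2\log^*N+O(1)$ |
| $\lvert a_{h_n}\rvert\le Rn^{-\alpha}$, with $\alpha>1/2$ | $\log\log N/\log\lambda(\alpha)+O(1)$ |
| $\sum_{n\ge2}\lvert a_{h_n}\rvert^p\le(\gamma R)^p$, with $0<p\le2$, $0<\gamma<1$ | $\log\log N/\log\lambda(1/p)+O(1)$ |

For $p=2$, the setting of [3], [6], the leading constant is about $2.22$. For $p=1$, the base $\lambda(1)$ is the golden ratio.

All three formulas come from a delay of one step. A measurement reveals a position only as precisely as the amplitude is already known. The gain of a step is therefore governed by the signal-to-noise ratio of the *previous* step, and this produces a Fibonacci-type recursion.

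Section II gives an algorithm that follows such a recursion. Section III shows that no scheme can do essentially better. Section IV solves the recursions and draws consequences for 1-sparse recovery and for the advantage of adaptivity.

## II. A Faster Descent of the Sensing Tree

### A. Prerequisite

As in [1], the signal $\mathbf x$ has coefficients $\mathbf a=\Psi\mathbf x\in\mathbb R^N$ for a known invertible $\Psi$. Since $\langle\varphi,\mathbf a\rangle=\langle\Psi^T\varphi,\mathbf x\rangle$, we work with $\mathbf a$ directly.

A *scheme with $M$ measurements* observes $y_t=\langle\varphi_t,\mathbf a\rangle$ for $t=1,\dots,M$. Each $\varphi_t\in\mathbb R^N$, and the final output, is a measurable function of a random seed and the earlier answers. The signal does not depend on the seed.

In this section we assume that $\mathbf a\ne0$ and that, for a known positive, nondecreasing, unbounded function $F$,
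$$\sum_{n>\nu}a_{h_n}^2\le\frac{\nu R^2}{F(\nu)^2},\qquad\nu=1,2,\dots\tag{1}$$
Fix $\theta\in(0,1)$. The aim is to find an index $i$ with $|a_i|>\theta R$.

### B. Sensing Procedure

For integers $u\ge4$ define
$$\nu(u)=\left\lceil\frac{2^u}{u^2}\right\rceil,\qquad\epsilon(u)=\frac{2}{\theta F(\nu(u))},\qquad f(u)=\left\lfloor\log\frac1{8\epsilon(u)}\right\rfloor.$$
The function $\epsilon$ is nonincreasing, and $\nu(u)2^{-u}\le2/u^2$. Choose an integer $d\ge4$ with $f(d)\ge1$. The algorithm visits the depths
$$d_0=d_1=d,\qquad d_{t+1}=d_t+f(d_{t-1}).\tag{2}$$

If $N\le2^d$, we read all coefficients. Otherwise we pad $\mathbf a$ with zeros and use a perfect binary tree of height $H=\lceil\log N\rceil$. Encoding a position in a weight follows [3]. The change is that we do not take a separate reference measurement in each step. Once decoded, each measurement serves as the reference for the next.

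**Algorithm 1**

1. Assign the coefficients to the leaves by a uniformly random permutation. Draw independent uniform signs $s_i$. The *sum of a node* is the sum of $s_ia_i$ over its leaves.
2. Measure the sums of all nodes at depth $d$. Let $S_1$ be a node whose sum has the largest magnitude, and let $z_0$ be that sum.
3. For $t=1,2,\dots$, as long as $d_t<H$:
   - Number the descendants of $S_t$ at depth $\min\{d_{t+1},H\}$ by $j=0,\dots,D-1$, and put $w_j=1+j/D$.
   - Take the single measurement $y_t=\sum_jw_j\cdot(\text{sum of descendant }j)$.
   - Choose the $j$ for which $w_j$ is closest to $y_t/z_{t-1}$, or any $j$ if $z_{t-1}=0$.
   - Let $S_{t+1}$ be descendant $j$, and put $z_t=y_t/w_j$.
4. Return the index at the leaf reached, or index 1 if that leaf is padding.

### C. Sampling Complexity

**Theorem 1.** *Let $\delta\in(0,1)$, and let $d$ be sufficiently large in terms of $F,\theta,\delta$. For every $N$ and every $\mathbf a\ne0$ satisfying (1), Algorithm 1 returns an index $i$ with $|a_i|>\theta R$ with probability at least $1-\delta$. It takes at most*
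$$2^d+\min\{t\ge0:d_{t+1}\ge\log N\}$$
*measurements.*

*Proof.* The count is immediate. Normalize $R=1$ and put $T=F(1)^{-2}$, so that $\sum_{n\ge2}a_{h_n}^2\le T$. The set $J=\{i:|a_i|>\theta\}$ has at most $1+T/\theta^2$ elements. Two given indices share a node of depth $u$ with probability at most $2^{-u}$.

*The initial level.* Let $k$ be a positive integer and $\tau=(1-\theta)/3$. The indices $h_1,\dots,h_k$ lie in distinct nodes of depth $d$, except with probability $k^22^{-d}$. Let $\xi_S$ be the contribution of all remaining coefficients to a node $S$ of that depth. Since $a_{h_{k+1}}^2\le T/k$,
$$\mathbb E\sum_S\xi_S^4\le\sum_{n>k}a_{h_n}^4+3\cdot2^{-d}\Big(\sum_{n>k}a_{h_n}^2\Big)^2\le T^2\Big(\frac1k+3\cdot2^{-d}\Big).$$
Choose first $k$ and then $d$ large. By Markov's inequality, with probability at least $1-\delta/2$ the first $k$ indices are separated and all $|\xi_S|\le\tau$. Then $|z_0|\ge1-\tau$, so $S_1$ contains a coefficient of magnitude at least $1-2\tau>\theta$. Thus $S_1$ is an ancestor of some $i\in J$.

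*Disturbances along a path.* Fix any $i\in J$ and $t\ge0$ with $d_t<H$. Consider the measurement that step $t$ would take at the ancestor of $i$ at depth $d_t$, using unit weights for $t=0$. Let $\xi_t(i)$ be the contribution of all indices other than $i$. The weights lie in $[1,2]$ and do not depend on the signs.

Write $\nu=\nu(d_t)$. The probability that one of $h_1,\dots,h_\nu$ other than $i$ contributes is at most $\nu2^{-d_t}$. By (1), the remaining contribution has second moment at most $4\nu2^{-d_t}/F(\nu)^2$. Its magnitude therefore exceeds $2/F(\nu)$ with probability at most $\nu2^{-d_t}$. Hence
$$|\xi_t(i)|\le\epsilon(d_t)\,|a_i|\tag{3}$$
fails with probability at most $4/d_t^2$. Since $d_0=d_1<d_2<\cdots$, these probabilities sum over $t$ and $i\in J$ to at most $8|J|/d$. This is at most $\delta/2$ for large $d$.

*Decoding.* Suppose that $S_1$ is an ancestor of $i\in J$ and that (3) holds for all $t$. We show by induction that $S_t$ is an ancestor of $i$ and that $z_{t-1}=s_ia_i(1+\eta)$ with $|\eta|\le\epsilon(d_{t-1})$. For $t=1$ this follows from (3) at $t=0$.

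Let $w$ be the weight of $i$ in step $t$. By (2), $\epsilon(d_t)\le\epsilon(d_{t-1})\le1/(8D)$. Therefore
$$\left|\frac{y_t}{z_{t-1}}-w\right|\le\frac{\epsilon(d_t)+2\epsilon(d_{t-1})}{1-\epsilon(d_{t-1})}\le\frac3{7D}<\frac1{2D}.$$
So the correct descendant is chosen, and $z_t=s_ia_i+\xi_t(i)/w$ has relative error at most $\epsilon(d_t)$. ∎

## III. Limits of Adaptive Sensing

### A. Signal Models

We consider three classes of nonzero vectors. To each we attach a decreasing profile $\omega:[1,\infty)\to(0,1]$.

1. *Exponential model* $\mathcal E_q$, for $q>1$: $|a_{h_n}|\le R\,\omega(n)$ for all $n$, where $\omega(u)=q^{1-u}$.
2. *Power law model* $\mathcal P_\alpha$, for $\alpha>1/2$: $|a_{h_n}|\le R\,\omega(n)$ for all $n$, where $\omega(u)=u^{-\alpha}$.
3. *$\ell_p$ model* $\mathcal L_{p,\gamma}$, for $0<p\le2$ and $0<\gamma<1$: $\sum_{n\ge2}|a_{h_n}|^p\le(\gamma R)^p$. Here we set $\omega(u)=u^{-1/p}$.

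In each class $h_1$ is unique. Let $M_\delta(\mathcal C,N)$ be the least $M$ such that some scheme with $M$ measurements returns $h_1$ with probability at least $1-\delta$ for every $\mathbf a\in\mathcal C$.

In [1] the first two laws are written with equality. Taken literally, each model is then a finite union of lines, and two generic exact measurements identify the signal. We therefore use inequalities, as is customary for compressible signals [8]. The guarantees of [1] for the largest coefficient hold unchanged on these larger classes.

### B. A Hard Random Signal

Fix one of the three classes, $\mathcal C$, and a large constant $b$. Put $\sigma(u)=\omega(u^72^u)/u$. Define $b_0=b_1=b$ and
$$b_{t+1}=b_t+\log\frac2{\sigma(b_{t-1})}+\log\left(b_t^4\ln^2\frac{2e\,b_t^2}{\sigma(b_t)}\right).\tag{4}$$
The number $b_t$ will bound how many bits about the position are known before measurement $t$. Since $\sigma\le1$, we have for $t\ge1$
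$$2^{b_{t+1}}\ge2b_t^4\,2^{b_t},\qquad b_t\ge t,\qquad\sum_{t\ge1}b_t^{-2}\le\frac2b.\tag{5}$$

Let $M\ge1$ satisfy $b_{M+2}\le\log N$. Write $\sigma_t=\sigma(b_t)$ and $n_t=b_t^32^{b_t}$. By (5), $M\le\sum_{t=1}^Mn_t\le2n_M<N$.

Assign each index $i$ independently to *layer* $t\in\{1,\dots,M\}$ with probability $n_t/N$, and in that case put $V_i=\sigma_t^2$. With the remaining probability, assign it to the *floor* and put $V_i=\sigma_*^2$. The signal is
$$\mathbf a=A\,\mathbf e_I+\mathbf Z,\qquad Z_i=\sqrt{V_i}\,g_i.\tag{6}$$
Here $I$ is uniform on $\{1,\dots,N\}$, the variables $A,g_1,\dots,g_N$ are standard Gaussian, and all of these are independent of each other and of $V$. We choose $\sigma_*\in(0,\sigma_M)$ so small that, with probability at least $1-1/b$, all floor entries of $\mathbf Z$ have magnitude at most $\omega(b^2N)$.

**Lemma 1.** *If $b$ is sufficiently large in terms of the model parameters, then with probability at least $1/2$ we have $\mathbf a\in\mathcal C$ and $h_1=I$.*

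*Proof.* Put $m_t=b_t^2n_t$. Layer $t$ has more than $m_t$ members with probability at most $b_t^{-2}$. It has a member with $|g_i|>b_t$ with probability at most $2n_te^{-b_t^2/2}\le b_t^{-2}$. Also $\Pr[|A|\ge1/2]>0.6$. So with probability at least $0.6-5/b\ge1/2$, all of the following hold:

- $|A|\ge1/2$;
- the floor entries of $\mathbf Z$ have magnitude at most $\omega(b^2N)$;
- each layer $t$ has at most $m_t$ entries, of magnitude at most $b_t\sigma_t=\omega(b_t^2m_t)$.

Let $1\le n\le N$. An entry of magnitude above $\omega(b^2n/2)$ lies in a layer with $m_t<n/2$. As $m_{t+1}\ge2m_t$, these layers together have fewer than $n$ members. Thus the $n$-th largest magnitude in $\mathbf Z$ is at most $\omega(b^2n/2)$. For $\mathcal E_q$ and $\mathcal P_\alpha$, this is at most $\omega(n+1)/4$ for all $n$ once $b$ is large.

For $\mathcal L_{p,\gamma}$ and large $b$, we have
$$\|\mathbf Z\|_p^p\le\sum_{t\ge1}b_t^{-2}+b^{-2}\le3/b\le(\gamma/4)^p.$$

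In all cases $\|\mathbf Z\|_\infty<1/4<|a_I|$. Hence $h_1=I$, and the bounds above give $\mathbf a\in\mathcal C$. ∎

### C. The Small Coefficients Cannot Be Avoided

Fix a deterministic scheme with $M$ measurements and run it on (6). We may assume that its sensing vectors are linearly independent along every history. Indeed, a dependent vector has a known answer and can be replaced by the first unit vector outside the current span.

We use a standard property of adaptive measurements, which follows by conditioning on one answer at a time. Suppose the input is $\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$. Then the density of the first $s$ answers at $\mathbf y$ equals the $\mathcal N(\Phi\mu,\Phi\Sigma\Phi^T)$ density at $\mathbf y$, where the rows of $\Phi$ are the sensing vectors selected along $\mathbf y$.

Let $U_t=\operatorname{span}(\varphi_1,\dots,\varphi_t)$. The best signal-to-noise ratio that the first $t$ measurements offer for position $i$ is
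$$L_t(i)=\max_{\psi\in U_t\setminus\{0\}}\frac{\psi(i)^2}{\sum_jV_j\psi(j)^2},\qquad L_0(i)=0.$$
Let $u_1,u_2,\dots$ be the Gram–Schmidt orthonormalization of $\varphi_1,\varphi_2,\dots$ for the inner product $\sum_jV_j\psi(j)\psi'(j)$. By the Cauchy–Schwarz inequality,
$$L_t(i)=\sum_{s\le t}u_s(i)^2,\qquad\text{and hence}\qquad\sum_iV_iL_t(i)=t.\tag{7}$$
Both $u_t$ and $L_t$ are determined by $V$ and $y_1,\dots,y_{t-1}$.

The layers are sparse, so a scheme might try to learn where they lie and measure around them. The next lemma shows that this succeeds at few positions only. For a fixed subspace, bounds of this kind are known from leverage score sampling [9]. Here the subspace depends on the sample, which we handle by comparing likelihoods up to a stopping time.

**Lemma 2.** *For $1\le t\le M$,*
$$\mathbb E\,\#\{i:L_t(i)>\sigma_t^{-2}\}\le\frac{3tN}{n_t}.$$

*Proof.* Put $v=\sigma_t^2$. Call $i$ *exposed at time $s$* if some $\psi\in U_s$ satisfies
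$$v\,\psi(i)^2>\sum_{j\ne i}V_j\psi(j)^2.$$
An exposed index stays exposed. Let $X_i$ be the event that $i$ is exposed at time $t$. If $L_t(i)>1/v$, then $X_i$ holds. In that case also $V_i<v$, because $L_t(i)\le1/V_i$.

Fix $i$ and condition on $A$, $I$ and $(V_j)_{j\ne i}$. For $0\le s<t$, the event that $i$ is first exposed at time $s+1$ has the form $(y_1,\dots,y_s)\in E_s$, where the set $E_s$ does not depend on $V_i$. For $s=0$, its probability does not depend on $V_i$ either.

Let $s\ge1$ and $\mathbf y\in E_s$. Let $\phi_j\in\mathbb R^s$ be the columns of the matrix of the first $s$ sensing vectors selected along $\mathbf y$, and put $\Gamma=\sum_{j\ne i}V_j\phi_j\phi_j^T$. Since $i$ is not exposed at time $s$, we have $v\phi_i\phi_i^T\preceq\Gamma$. As the matrix has full row rank, this also gives $\Gamma\succ0$.

Given $V_i=v'$, the density at $\mathbf y$ is that of a Gaussian with covariance $\Gamma_{v'}=\Gamma+v'\phi_i\phi_i^T$ and a mean that does not depend on $v'$. For $v'\le v$ we have $\Gamma_v^{-1}\preceq\Gamma_{v'}^{-1}$ and
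$$\det\Gamma_v=(1+v\phi_i^T\Gamma^{-1}\phi_i)\det\Gamma\le2\det\Gamma_{v'}.$$
So on $E_s$ the density under $V_i=v'$ is at most $\sqrt2$ times the density under $V_i=v$. We integrate over $E_s$, sum over $s<t$, and average over the conditioning and over $v'<v$. This yields
$$\Pr[L_t(i)>1/v]\le\sqrt2\,\Pr[X_i\mid V_i=v]=\frac{\sqrt2N}{n_t}\Pr[X_i,\ V_i=v].$$

If $X_i$ holds and $V_i=v$, then $V_iL_t(i)>1/2$. By (7), fewer than $2t$ indices have this property in any run. Summing over $i$ gives the bound $2\sqrt2\,tN/n_t$. ∎

### D. The Gain of a Single Measurement

Let $\mathcal F_t$ be generated by $V$ and $y_1,\dots,y_t$, and let $\pi_t(i)=\Pr[I=i\mid\mathcal F_t]$. Only the analysis conditions on $V$; the scheme does not see it. We have $\pi_0(i)=1/N$. Put $\kappa_t=\sqrt{1+L_t(I)}$.

The next lemma establishes the delay. The previous ratio $\kappa_{t-1}$ enters linearly, while the current ratio $\kappa_t$ enters only logarithmically. The comparison with a nearly scale-invariant density is borrowed from the analysis of channels with unknown gain [10].

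**Lemma 3.** *For $1\le t\le M$, there are random variables $Q_t\ge0$ and $\chi_t\ge1$ with $\mathbb EQ_t=1$ and $\mathbb E\chi_t\le3$ such that*
$$\pi_t(I)\le\pi_{t-1}(I)\cdot Q_t\,\chi_t\,\kappa_{t-1}\ln^2(e\chi_t\kappa_t).$$

*Proof.* Given $\mathcal F_{t-1}$, observing $y_t$ is equivalent to observing
$$W_t=\langle u_t,\mathbf a\rangle=A\,u_t(I)+\zeta_t,\qquad\zeta_t=\langle u_t,\mathbf Z\rangle.$$
Given $V,I,A$, the $\zeta_t$ are coordinates of the standard Gaussian vector $(g_i)$ along successively chosen orthonormal directions. They are thus independent standard Gaussians.

Given $\mathcal F_{t-1}$ and $I$, the density of $A$ is therefore proportional to
$$\exp\Big(-\tfrac12A^2-\tfrac12\sum_{s<t}(W_s-Au_s(I))^2\Big).$$
By (7), this is a Gaussian with variance $\kappa_{t-1}^{-2}$. Under the same conditioning, $W_t$ is Gaussian with variance
$$1+u_t(I)^2/\kappa_{t-1}^2=\kappa_t^2/\kappa_{t-1}^2.$$
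Its density $\rho_t(\cdot\mid I)$ is consequently at most $\kappa_{t-1}/(2\kappa_t)$.

Let $\bar\rho_t>0$ be the density of $W_t$ given $\mathcal F_{t-1}$ alone. Define
$$r(w)=\frac1{2(1+|w|)\ln^2(e(1+|w|))},\qquad Q_t=\frac{r(W_t)}{\bar\rho_t(W_t)},\qquad\chi_t=1+|A|+|\zeta_t|.$$
The function $r$ integrates to 1, so $\mathbb EQ_t=1$. Also $\mathbb E\chi_t\le3$ and $1+|W_t|\le\chi_t\kappa_t$. Bayes' rule gives
$$\frac{\pi_t(I)}{\pi_{t-1}(I)}=Q_t\,\frac{\rho_t(W_t\mid I)}{r(W_t)}\le Q_t\,\frac{\kappa_{t-1}}{2\kappa_t}\cdot2\chi_t\kappa_t\ln^2(e\chi_t\kappa_t),$$
which is the claim. ∎

### E. Necessary Condition to Locate the Largest Coefficient

As in [6], we alternate between two bounds. What is known about the position limits the signal-to-noise ratio, and that ratio limits what can be learned next.

**Theorem 2.** *Let $\mathcal C$ be one of the three classes, let $\delta\in(0,1)$, and let $b$ be sufficiently large in terms of $\delta$ and the model parameters. If $M\ge1$ and $b_{M+2}\le\log N$, then $M_\delta(\mathcal C,N)>M$.*

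*Proof.* Suppose that a scheme with $M$ measurements succeeds on $\mathcal C$. By Lemma 1, we can fix its seed so that its output $\hat I$ on (6) satisfies
$$\Pr[\hat I=I]\ge(1-\delta)/2.\tag{8}$$

Let $B_t$ be the event $\pi_{t-1}(I)\le2^{b_t}/N$. Since $L_t$ is $\mathcal F_{t-1}$-measurable, Lemma 2 and (5) give, for $t\le M$,
$$\begin{aligned}\Pr[B_t,\ L_t(I)>\sigma_t^{-2}]&=\mathbb E\sum_i\pi_{t-1}(i)\,\mathbf 1\Big[\pi_{t-1}(i)\le\tfrac{2^{b_t}}N,\ L_t(i)>\sigma_t^{-2}\Big]\\&\le\frac{2^{b_t}}N\cdot\frac{3tN}{n_t}\le\frac3{b_t^2}.\end{aligned}$$
By Markov's inequality, $\Pr[Q_t>b_t^2]+\Pr[\chi_t>b_t^2]\le4/b_t^2$. With probability at least $1-14/b$, none of these three events occurs for any $t\le M$.

In that case $B_1,\dots,B_{M+1}$ all hold, by induction. The event $B_1$ always holds. If $B_1,\dots,B_t$ hold, then $\kappa_s\le2/\sigma(b_s)$ for $1\le s\le t$, and the same bound holds for $\kappa_0=1$. Lemma 3 and (4) then give
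$$\pi_t(I)\le\frac{2^{b_t}}N\,b_t^4\,\frac2{\sigma(b_{t-1})}\ln^2\frac{2e\,b_t^2}{\sigma(b_t)}=\frac{2^{b_{t+1}}}N,$$
which is $B_{t+1}$.

Finally, $\hat I$ is $\mathcal F_M$-measurable. Using (5) and $2^{b_{M+2}}\le N$, we get
$$\Pr[\hat I=I,\ B_{M+1}]=\mathbb E\Big[\pi_M(\hat I)\,\mathbf 1\big[\pi_M(\hat I)\le2^{b_{M+1}}/N\big]\Big]\le\frac{2^{b_{M+1}}}N\le\frac1b.$$
Hence $\Pr[\hat I=I]\le15/b$. This contradicts (8) for $b>30/(1-\delta)$. ∎

## IV. Results

### A. Growth of the Recursions

The recursions (2) and (4) are not identical. The next lemma shows that their differences change the number of steps by a bounded amount only.

**Lemma 4.** *Let $x_0=x_1=x$ and $x_{t+1}=x_t+G(x_{t-1},x_t)$, and let $t(N)$ be the first $t$ with $x_t\ge\log N$. Suppose that $G(u,v)\ge1$ and one of the following bounds hold for all sufficiently large arguments $u\le v$. Let $x$ be a sufficiently large constant.*

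*(a) If $|G(u,v)-\alpha u|\le c\log v$ for constants $\alpha,c>0$, then $t(N)=\log\log N/\log\lambda(\alpha)+O(1)$.*

*(b) If $2^{u/2}\le G(u,v)\le2^{2u}+4v$, then $t(N)=2\log^*N+O(1)$.*

*Proof.* (a) Write $\lambda=\lambda(\alpha)$, so that $\lambda(\lambda-1)=\alpha$. Put $\bar x_t=x_t+(\lambda-1)x_{t-1}$. Then $x_t\le\bar x_t\le\lambda x_t$ and
$$|\bar x_{t+1}-\lambda\bar x_t|\le c\log\bar x_t.$$
For large $x$ this implies $\bar x_{t+1}\ge\frac{1+\lambda}2\bar x_t$, so $\sum_t(\log\bar x_t)/\bar x_t<\infty$. The product of the ratios $\bar x_{t+1}/(\lambda\bar x_t)$ therefore converges to a positive number. Thus $x_t=\Theta(\lambda^t)$.

(b) We have $x_{t+2}\ge2^{x_t/2}$. We claim that also $x_{t+2}\le2^{3x_t}$. For $t=0,1$ this holds because $x_2\le x_3\le25x+6\cdot2^{2x}\le2^{3x}$. For $t\ge2$, induction and $x_t\ge x_{t-1}+1$ give
$$x_{t+2}\le5\cdot2^{3x_{t-1}}+2^{2x_t}\le2^{3x_t}.$$
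For $x\ge8$ it follows that $x_{t+2}/4\ge2^{x_t/4}$ and $4x_{t+2}\le2^{4x_t}$. Hence $\log^*x_t=t/2+O(1)$. ∎

### B. The Optimal Number of Measurements

**Theorem 3.** *Fix $\delta\in(0,1)$, $q>1$, $\alpha>1/2$, $p\in(0,2]$ and $\gamma\in(0,1)$. As $N\to\infty$,*
$$M_\delta(\mathcal E_q,N)=2\log^*N+O(1),$$
$$M_\delta(\mathcal P_\alpha,N)=\frac{\log\log N}{\log\lambda(\alpha)}+O(1),$$
$$M_\delta(\mathcal L_{p,\gamma},N)=\frac{\log\log N}{\log\lambda(1/p)}+O(1).$$
*The $O(1)$ terms depend only on $\delta$ and the model parameters.*

*Proof.* For each model we choose $\theta$ with $|a_{h_2}|\le\theta R$, so that a successful run of Algorithm 1 returns $h_1$. By Theorems 1 and 2, it then suffices to verify (1) and to check that (2) and (4) fall under the same case of Lemma 4.

*1) Application to the exponential model.* Take $\theta=1/q$. Since $\sum_{n>\nu}q^{2-2n}=q^{-2\nu}/(1-q^{-2})$, condition (1) holds with $F(\nu)=\sqrt{1-q^{-2}}\,q^\nu$. The increment in (2) is $G(u,v)=\Theta(2^u/u^2)$. The increment in (4) is $G(u,v)=\Theta(u^72^u)+2v+O(\log v)$. Both satisfy case (b).

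*2) Application to the power law model.* Take $\theta=2^{-\alpha}$. Since $\sum_{n>\nu}n^{-2\alpha}\le\nu^{1-2\alpha}/(2\alpha-1)$, condition (1) holds with $F(\nu)=\sqrt{2\alpha-1}\,\nu^\alpha$. Both increments equal $\alpha u+O(\log v)$, which is case (a).

*3) Application to the $\ell_p$ model.* Take $\theta=\gamma$. We have $|a_{h_{\nu+1}}|\le\gamma R\nu^{-1/p}$, and hence
$$\sum_{n>\nu}a_{h_n}^2\le(\gamma R\nu^{-1/p})^{2-p}(\gamma R)^p=\gamma^2R^2\nu^{1-2/p}.\tag{9}$$
So (1) holds with $F(\nu)=\nu^{1/p}/\gamma$. Both increments equal $u/p+O(\log v)$, which is case (a) with $\alpha=1/p$. ∎

One further measurement gives the value $a_{h_1}$. The same formulas therefore hold for sampling the optimal 1-term approximation.

### C. Stable 1-Sparse Recovery

Let $\Delta_p(\mathbf a)=(\sum_{n\ge2}|a_{h_n}|^p)^{1/p}$. In 1-sparse $\ell_p/\ell_p$ recovery, the input is an arbitrary $\mathbf a\in\mathbb R^N$. The scheme must return $\hat{\mathbf a}$ with $\|\hat{\mathbf a}-\mathbf a\|_p\le C\Delta_p(\mathbf a)$ with probability at least $1-\delta$.

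**Theorem 4.** *For fixed $p\in(0,2]$, $C>1$ and $\delta\in(0,1)$, the optimal number of adaptive measurements for this task is*
$$\frac{\log\log N}{\log\lambda(1/p)}+O(1).$$

*Proof.* Let $0<\gamma<1/(2C+1)$ and $\mathbf a\in\mathcal L_{p,\gamma}$. A valid output satisfies $\|\hat{\mathbf a}-\mathbf a\|_\infty\le C\gamma R$, so its entry of largest magnitude is at $h_1$. Theorem 3 gives the lower bound.

For the upper bound, put $\gamma=(C^p-1)^{-1/p}$. Run Algorithm 1 with $\theta=1/C$ and $F(\nu)=\nu^{1/p}/\gamma$, measure the returned coefficient, and output $a_i\mathbf e_i$. Theorem 1 and Lemma 4(a) give the number of measurements.

Write $\Delta=\Delta_p(\mathbf a)$. If $\|\mathbf a\|_p\le C\Delta$, every such output is valid. Otherwise $\Delta\le\gamma R$. Inequality (9) did not use $\gamma<1$, so Theorem 1 applies, and $|a_i|>R/C$ with probability at least $1-\delta$. If $i=h_1$, the error is $\Delta$. If $i\ne h_1$, then $|a_i|\le\Delta$ and
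$$\|\mathbf a-a_i\mathbf e_i\|_p^p=\Delta^p+R^p-|a_i|^p\le\Delta^p+(C^p-1)|a_i|^p\le C^p\Delta^p.$$
In both cases the output is valid. ∎

### D. Comparison with Non-Adaptive Sensing

For comparison, we show that exponential decay does not remove the logarithmic cost when the sensing vectors are fixed in advance. The proof adapts the geometric superposition of Do Ba et al. [11].

**Proposition 5.** *A randomized non-adaptive scheme that finds $h_1$ with probability at least $1-\delta$ for every $\mathbf a\in\mathcal E_q$ needs*
$$M\ge\frac{(1-\delta)\log N-1}{\log(4q)}$$
*measurements.*

*Proof.* Let $\beta=4q$ and $\mathbf a=\sum_{n\ge0}\beta^{-n}A_n\mathbf e_{I_n}$. Here the $I_n$ are uniform indices, the $A_n$ are uniform on $[1,2]$, and all are independent. Then $a_{I_0}\ge1$. For $n\ge1$, every entry outside $\{I_0,\dots,I_{n-1}\}$ is at most $\frac83\beta^{-n}<q^{-n}$. So $\mathbf a\in\mathcal E_q$ and $h_1=I_0$.

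Fix a seed with success probability at least $1-\delta$ on this input. Delete dependent rows of the sensing matrix $\Phi$, leaving $m\le M$ rows.

The differential entropy of $\Phi\mathbf a$ is finite. It is bounded above because $\Phi\mathbf a$ is bounded. For a lower bound, choose an invertible $m\times m$ submatrix $\Phi'$, and let $T_1,\dots,T_m$ be the first times at which its column indices occur among the $I_n$. Conditioning on all $I_n$, and on the $A_n$ at all other times, leaves entropy $\log|\det\Phi'|-\sum_j\mathbb E[T_j]\log\beta>-\infty$.

Given $(I_0,A_0)$, the vector $\Phi\mathbf a$ is a translate of a copy of $\beta^{-1}\Phi\mathbf a$. The mutual information between $(I_0,A_0)$ and $\Phi\mathbf a$ is therefore $m\log\beta$. By Fano's inequality, it is at least $(1-\delta)\log N-1$. ∎

Since $\mathcal E_{2^\alpha}\subseteq\mathcal P_\alpha$, an $\Omega(\log N)$ bound also holds for the power law model.

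## V. Conclusion and Discussion

We have determined, up to an additive constant, how many adaptive measurements locate the most significant coefficient under the two decay laws of [1], read as upper envelopes. K-AHS spends the same number of measurements on both, but their optimal costs are of different orders. A power law costs a multiple of $\log\log N$ that depends on its exponent. An exponential law costs $2\log^*N$, and its base affects only the additive constant. With randomization, the conditions $q\ge2$ and $\alpha>\alpha^*$ relax to $q>1$ and $\alpha>1/2$.

The lower bound holds for arbitrary real sensing vectors. It therefore also limits the weighted and trained sensing trees suggested in [1], whenever they are required to work on an entire class.

The upper bound has costs that K-AHS avoids. It succeeds with a prescribed probability for each signal, whereas the guarantee of [1] is deterministic. Its additive constant is large and has not been optimized. It also needs precise measurements, and this is inherent: if each answer is reported with $P$ bits, counting the possible outputs gives $MP\ge\log((1-\delta)N)$.

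Our sharp results concern one coefficient. If consecutive magnitudes drop by a factor of at least $q$, masking the largest coefficient leaves zero or a signal in $\mathcal E_q$. For fixed $k$, repeating Algorithm 1 with failure probability $\delta/k$ then collects the $k$ largest coefficients with $2k\log^*N+O(1)$ measurements. We have not determined the optimal leading constant for $k\ge2$.
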